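# Compressed tomography of low-rank quantum processes with single-qubit operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel of low Kraus rank on an $n$-dimensional system can be reconstructed from roughly $n^2$ expectation values instead of $n^4$. Kliesch, Kueng, Eisert and Gross proved this for inputs and observables built from 4-designs, which require entangling gates. Here we treat systems of qubits, with pure product inputs and Pauli observables.

Suppose that each input qubit is drawn from a fixed distribution of bounded density on the Bloch sphere. We prove that $n^{2+o(1)}$ independent settings suffice, with high probability, to recover all channels of Kraus rank $n^{o(1)}$ by a least squares fit. No incoherence assumption is needed. For uniformly distributed qubits, our bound on the noise amplification exceeds the 4-design bound by a factor below $n^{0.45}$ for large $n$.

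Finite sets of input states behave differently. Suppose that each qubit is prepared in one of $q$ fixed, informationally complete states. For ranks $2\le r\le n^{o(1)}$, the least number of settings, fixed in advance, that identifies all channels of Kraus rank at most $r$ is then $n^{\alpha+o(1)}$, where $\alpha=\log_2\frac{4q}{q-1}$. For Pauli eigenstates, $\alpha=2.263\ldots$

## 1 Introduction

Process tomography gives a complete description of what a quantum device does to its input. Its cost grows quickly, since a general channel on $L$ qubits has about $n^4$ parameters, where $n=2^L$. A gate that suffers from only a few error mechanisms is described by few Kraus operators, however, and compressed sensing can exploit this.

Kliesch, Kueng, Eisert and Gross [1] gave a rigorous theory for the direct experiment, in which a *setting* consists of one pure input state and one output observable. They showed that $O(rn^2\ln n)$ random settings determine every channel of Kraus rank at most $r$, and that convex optimization finds it.

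### 1.1 Motivation of the measurement model

The settings of Ref. [1] are drawn from 4-designs. Implementing them takes many entangling gates, and these are usually the very components under test. Experiments on compressed process tomography have used product states and local measurements instead [2, 3].

Ref. [1] therefore also simulates a local protocol, with products of Pauli eigenstates as inputs and Pauli strings as observables. It performs well on the unitary channels tested there, but the theorems do not cover it. We ask whether local settings can recover *all* channels of low Kraus rank at the rate $n^2$.

The usual proofs do not apply. They compare the second and fourth moments of a measurement, and for product states the ratio of the fourth moment to the squared second can be a power of $n$.

### 1.2 Our contribution

The answer depends on which single-qubit states are available.

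1. If the input qubits are drawn from a fixed distribution of bounded density, then $n^2\exp\big(O(\sqrt{L\ln 2r})\big)$ independent settings recover all channels of Kraus rank at most $r$, with high probability (Theorem 2).
2. This recovery tolerates noise and model mismatch, with an explicit amplification factor that is polynomial in $n$ (Theorem 3).
3. If each qubit is prepared in one of $q$ states, then at least $2(n^2-n)\big(\frac q{q-1}\big)^L$ nonadaptive settings are needed already at rank two. For informationally complete sets of states and ranks $n^{o(1)}$, a structured list of settings attains this exponent (Theorem 5).

In particular, the local protocol of Ref. [1] has no uniform guarantee at the rate $n^2$ once $r\ge2$. Tilting its input qubits by small, known, random angles restores the exponent 2.

The main new step concerns a difference of two channels. We write it as a difference of two completely positive maps in a particular, balanced way. We then show that these two maps cannot cancel almost perfectly on almost all product states (Lemma 8).

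### 1.3 Related work

Liu [4] proved uniform recovery of low-rank states from Pauli observables. Flammia et al. [5] applied this to Choi matrices. Without ancillas, each of their expectation values is an average over $n$ product inputs, which gives $\tilde O(rn^3)$ settings in the present sense. This is the best earlier bound we know for uniform, stable, convex recovery with product inputs and general $r$. For unitary channels, $n+1$ product inputs are known to suffice [6].

The least squares fit over channels was proposed in Ref. [7]. Its link to the number of negative eigenvalues of a difference of two solutions is explained in Ref. [8]. Low-rank recovery from rank-one measurements is well understood for 4-designs [9]. Kech and Wolf [10] proved injectivity on low-rank states for generic local observables, without a tractable reconstruction. Kech's frames for phase retrieval [11] use Vandermonde vectors, which happen to be product vectors, but they come with no polynomial stability bound.

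Caro et al. [12] compared errors on random product states with errors on Haar random states for unitaries. Such comparisons can fail for general channels [13]. Other recent work optimizes the number of channel uses [14, 15], or the number of copies in pure state tomography with single-qubit measurements [16]. We count distinct settings.

Our proofs borrow several ideas. The balancing step is an indefinite version of Forster's radial isotropic position [17]. Estimates of polynomials on short arcs [18] are familiar from trace reconstruction [19]. The sampling argument follows margin bounds in learning theory [20] and their quantum applications [21, 22]. For finite sets of states we construct intersecting codes [23] by counting words of low weight, in the spirit of Ref. [24]. We then use a decay property of entangled subspaces [25, 26], in a construction that resembles rank concentration in identity testing [27].

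### 1.4 Experimental considerations

Each setting takes one layer of single-qubit rotations before the channel and one after it. No ancillas or adaptive choices are involved. The prepared states must be known, and calibration errors count as noise. Our results are asymptotic, and the constants in the proofs are too large to predict the cost for a few qubits.

### 1.5 Notation and terminology

The Choi matrix of a linear map $T$ is $J(T)=\sum_{i,j}T(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. For a channel, its rank is the Kraus rank. Schatten norms are written $\|\cdot\|_p$, and the diamond norm satisfies $\|T\|_\diamond\le\|J(T)\|_1$. We abbreviate
$$T(\psi)=T(|\psi\rangle\langle\psi|),\qquad M[\psi]=\langle\psi|M|\psi\rangle,\qquad \|y\|_{\rm rms}=m^{-1/2}\|y\|_{\ell_2}\quad(y\in\mathbb R^m).$$
Throughout, $L\ge1$, $n=2^L$ and $1\le r\le n^2$. Hence $\ln 2r\le 3L$.

## 2 Results

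### 2.1 Measurement model

Given settings $(\psi_i,P_i)_{i\le m}$ and an unknown channel $T_0$, the data are
$$y=\mathcal A(T_0)+e,\qquad \mathcal A(T)_i=\operatorname{Tr}[P_i\,T(\psi_i)],$$
where $e\in\mathbb R^m$ is arbitrary noise.

**Definition 1 (Local ensemble).** Let $\nu$ be a distribution on the pure states of a qubit, with density at most $b$ relative to the uniform distribution. A *$\nu$-local setting* consists of a product $\psi$ of $L$ independent samples from $\nu$ and an independent, uniformly random Pauli string $P\in\{\mathbb 1,\sigma_x,\sigma_y,\sigma_z\}^{\otimes L}$.

The uniform distribution has $b=1$. Another example is a random Pauli eigenstate smeared over a small spherical cap.

### 2.2 Reconstruction

We use the *CPT-fit* [1, 7],
$$\hat T\in\arg\min\{\|\mathcal A(T)-y\|_{\ell_2}:\ T\text{ is a channel}\}.$$
This convex program needs no knowledge of the rank or of the noise level.

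### 2.3 Noiseless case

**Theorem 2 (Uniform recovery).** *There is a constant $C$, depending only on $\nu$, such that the following holds. Put*
$$\Gamma=\exp\big(C\sqrt{L\ln 2r}\big)$$
*and draw $m\ge\Gamma n^2$ independent $\nu$-local settings. With probability at least $1-\mathrm e^{-m/(\Gamma n)}$, every channel $T_0$ of Kraus rank at most $r$ is the unique CPT-fit to the data $\mathcal A(T_0)$.*

**Remarks.**

1. For $r=n^{o(1)}$ this gives $m=n^{2+o(1)}$. The exponent 2 is optimal, since the unitary channels alone form a manifold of dimension $n^2-1$.
2. The overhead $\Gamma$ is larger than the factor $r\ln n$ obtained for 4-designs. For large ranks the theorem gives no saving over full tomography.

### 2.4 Stability and robustness

**Theorem 3 (Stability and robustness).** *Under the hypotheses of Theorem 2, put*
$$\kappa=(\mathrm eb)^L\sqrt n\,\exp\big(CL^{3/4}(\ln 2r)^{1/4}\big).$$
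*With probability at least $1-\mathrm e^{-m/(\Gamma n)}$, the following holds for all channels $T_0$ and all $e$. If $T_0$ has Kraus rank at most $r$, then*
$$\|J(\hat T-T_0)\|_1\le\kappa\|e\|_{\rm rms}.$$
*If $T_0$ is within diamond distance $\eta$ of a channel of Kraus rank at most $r$, then*
$$\|\hat T-T_0\|_\diamond\le\kappa\|e\|_{\rm rms}+(\kappa+1)\eta .$$

**Remarks.**

1. For uniform $\nu$ and $r=n^{o(1)}$ we have $\kappa=n^{1/2+\log_2\mathrm e+o(1)}$, with exponent $1.942\ldots$. The corresponding factor in Ref. [1] is of order $n^{3/2}$, for the Frobenius norm and observables with spectrum $\pm1$. Model mismatch enters the bound of Ref. [1] without a dimensional factor, which is better than ours.
2. For uniform $\nu$ and $r\ge2$, some polynomial loss is unavoidable. Let $\Pi_0,\Pi_1$ project onto $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Let $T_\pm$ have Kraus operators $\Pi_0\pm\Pi_1$ and $\mathbb 1-\Pi_0-\Pi_1$. Then $\|J(T_+-T_-)\|_1=4$, while $\mathbb E\|\mathcal A(T_+-T_-)\|_{\rm rms}^2=8\cdot 12^{-L}$. By Markov's inequality, with probability at least $1/2$ every valid factor $\kappa$ is at least $12^{L/2}=n^{1.792\ldots}$.

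The same proof covers phase retrieval and low-rank matrix recovery from product vectors.

**Corollary 4 (Positive matrices).** *Draw $m\ge\Gamma n$ independent product states $\psi_i$ as in Definition 1. With probability at least $1-\mathrm e^{-m/\Gamma}$, the following holds for all $X_0\succeq0$ of rank at most $r$ and all $e$. Every positive semidefinite least squares fit $\hat X$ to the data $X_0[\psi_i]+e_i$ satisfies $\|\hat X-X_0\|_1\le\kappa n^{-1/2}\|e\|_{\rm rms}$.*

### 2.5 Pauli eigenstates and other finite alphabets

An *alphabet* is a set $Q$ of $q$ distinct pure qubit states whose projectors span all $2\times2$ matrices. Thus $q\ge4$. We write $Q^L$ for the set of products of $L$ letters, and put $\alpha=\log_2\frac{4q}{q-1}$.

**Theorem 5 (The exponent of a finite alphabet).** *Let $Q$ be an alphabet.*

*(a) Take any list of fewer than $2(1-1/n)\,n^\alpha$ settings, with inputs in $Q^L$ and arbitrary observables. Then two channels of Kraus rank at most two, at diamond distance at least $1/2$, produce the same data.*

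*(b) For every $\delta>0$ there is $C=C(Q,\delta)$ such that, for all $L$ and $r$, some list of at most $Cr^Cn^{\alpha+\delta}$ settings with inputs in $Q^L$ and Pauli observables satisfies*
$$\|J(\hat T-T_0)\|_1\le Cn^C\|e\|_{\ell_2}$$
*for all channels $T_0$ of Kraus rank at most $r$ and all $e$.*

For $2\le r\le n^{o(1)}$, the optimal numbers of nonadaptive settings are therefore as follows.

| States available on each qubit | Number of settings |
|---|---|
| Four informationally complete states | $(16/3)^{L+o(L)}$ |
| The six Pauli eigenstates | $(24/5)^{L+o(L)}$ |
| All pure states | $4^{L+o(L)}$ |

**Remarks.**

1. The list in (b) is structured. We do not prove that independently drawn Pauli eigenstates attain the exponent.
2. Part (a) agrees with the simulations of Ref. [1], because rank one is exceptional. If a channel agrees with a unitary $U$ on the computational basis, its Kraus operators are $U$ times diagonal matrices. Agreement on $|+\rangle^{\otimes L}$ makes these matrices scalar [6]. With Fact E below, $O(n^2L^6)$ Pauli-type settings thus identify every unitary.

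### 2.6 Sample complexity

If each expectation value is estimated from $N$ runs, then $\mathbb E\|e\|_{\rm rms}^2\le1/N$. Let $\nu$ be uniform and let $T_0$ have Kraus rank $n^{o(1)}$. Theorem 3 then gives $\|J(\hat T-T_0)\|_1\le\epsilon$ with constant probability from $n^{3+2\log_2\mathrm e+o(1)}/\epsilon^2$ runs, for $\epsilon\le1$. The exponent is below $5.89$, compared with $5$ in Ref. [1]. Neither bound competes with protocols designed to minimize channel uses [14, 15].

## 3 Analytical details and proofs

Section 3.2 bounds the measurement map from below on a cone that contains all possible reconstruction errors. Section 3.3 deduces Theorems 2 and 3 and Corollary 4. Until then, all implied constants depend only on $\nu$. Section 3.4 proves Theorem 5 independently.

### 3.1 Preliminaries

A *splitting* of a Hermiticity preserving map $\Delta$ is a decomposition $\Delta=\Delta_+-\Delta_-$ into completely positive maps. Its *weight* is the operator $M=\Delta_+^\dagger(\mathbb 1)+\Delta_-^\dagger(\mathbb 1)\succeq0$. The triangle inequality gives
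$$\|\Delta(\psi)\|_1\le M[\psi]\le\operatorname{Tr}M,\qquad\|J(\Delta)\|_1\le\operatorname{Tr}M.\tag{1}$$

We use five known results.

**Fact A (Noncommutative Khintchine inequality; see the appendix of Ref. [1]).** For Hermitian $N\times N$ matrices $B_i$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_\infty\le\sqrt{2\ln 2N}\,\Big\|\sum_iB_i^2\Big\|_\infty^{1/2}.$$

**Fact B (Johnson–Lindenstrauss [28]).** For any $N\ge2$ complex vectors, some linear map into dimension $O(\ln N)$ preserves all their squared norms within a factor of 2.

**Fact C (Sign patterns [29]).** A list of $N$ real polynomials of degree at most two in $v$ variables has at most $(50N)^v$ sign patterns.

**Fact D (Covering numbers [30]).** A class of real functions *$\gamma$-shatters* a set $I$ if there are numbers $s_i$ such that, for all signs $(\epsilon_i)_{i\in I}$, some member $g$ has $\epsilon_i(g(i)-s_i)\ge\gamma$ on $I$. Let $0<\tau\le1$. Suppose that a class of functions from $N$ points to $[-4,4]$ does not $(\tau/16)$-shatter any set of more than $d$ points. Then it has a cover of radius $\tau/4$ in the supremum norm of size $\exp\big(O((d+1)\ln^2(2N/\tau))\big)$.

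**Fact E (Consequence of the restricted isometry property [4]).** There is a set $\mathcal P$ of $O(rnL^6)$ Pauli strings such that $\|X\|_2\le2\sqrt n\max_{P\in\mathcal P}|\operatorname{Tr}PX|$ whenever $\|X\|_1\le2\sqrt r\,\|X\|_2$.

The next lemma is the property of $\nu$ that finite alphabets lack.

**Lemma 6 (Negative moments).** *Let $M\succeq0$ be a nonzero operator on $s$ qubits, let $\psi\sim\nu^{\otimes s}$, and let $0<\theta<1$. Then*
$$\mathbb E\,M[\psi]^{-\theta}\le\Big(\frac{b^\theta}{1-\theta}\Big)^s(\operatorname{Tr}M)^{-\theta}.$$

*Proof.* For a unit vector $x\in\mathbb C^2$ and $\phi\sim\nu$, the variable $|\langle x|\phi\rangle|^2$ has density at most $b$ on $[0,1]$. Its moment of order $-\theta$ is therefore at most $b\int_0^{1/b}t^{-\theta}dt=b^\theta/(1-\theta)$. By convexity, the same bound holds for $\rho[\phi]$, where $\rho$ is any density matrix.

Contract $M$ with the first $j$ factors of $\psi$, and let $t_j$ be the trace of the result. Then $t_0=\operatorname{Tr}M$ and $t_s=M[\psi]$. Given the first $j-1$ factors, $t_j/t_{j-1}$ has the form $\rho[\phi]$, where $\phi$ is the $j$th factor. Taking conditional expectations $s$ times proves the claim. ∎

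### 3.2 A bound on the minimum conic singular value

We treat two output dimensions $n'\in\{1,n\}$ together. For $n'=1$, the Pauli string is replaced by the number 1. In both cases, for Hermitian $X$,
$$\mathbb E_P(\operatorname{Tr}PX)^2=\|X\|_2^2/n'.\tag{2}$$
Let $\mathcal C$ be the cone of Hermiticity preserving maps from $n\times n$ to $n'\times n'$ matrices whose Choi matrix has at most $r$ negative eigenvalues. If $n'=n$, we also require $\operatorname{Tr}\circ\,\Delta=0$.

**Theorem 7 (Lower bound on the cone).** *For sufficiently large $C$ and $m\ge\Gamma nn'$, with probability at least $1-\mathrm e^{-m/(\Gamma n')}$,*
$$\|J(\Delta)\|_1\le\frac\kappa2\sqrt{\frac{n'}n}\,\|\mathcal A(\Delta)\|_{\rm rms}\qquad\text{for all }\Delta\in\mathcal C.$$

The size of $\Delta(\psi)$ can vary by powers of $n$ as $\psi$ varies. We therefore measure it relative to $M[\psi]$. The theorem follows from two lemmas, proved below.

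**Lemma 8 (Balanced splitting).** *There is a constant $C_0$ such that every nonzero $\Delta\in\mathcal C$ has a splitting whose weight satisfies*
$$\mathbb E\,\frac{\|\Delta(\psi)\|_2}{M[\psi]}\ge\sigma:=\exp\big(-C_0\sqrt{L\ln2r}\big).$$

**Lemma 9 (Uniform sampling).** *Fix $0<\tau\le1$ and $\varepsilon>0$. Outside an event of probability at most*
$$2\exp\Big(O\big(n\tau^{-2}\ln^3(2mn/\tau)\big)-\varepsilon m/12\Big),\tag{3}$$
*the following holds for every Hermiticity preserving $\Delta$ and every splitting of it. If*
$$\mathbb P\big[M[\psi]\le1\text{ and }|\operatorname{Tr}P\Delta(\psi)|\ge\tau\big]\ge\varepsilon,$$
*then $|\mathcal A(\Delta)_i|\ge\tau/2$ for at least $\varepsilon m/8$ indices $i$.*

*Proof of Theorem 7.* Put
$$\theta=\tfrac14\big(\ln(2r)/L\big)^{1/4}\le\tfrac12,\qquad\lambda=(\mathrm eb)^{-L}\,\mathrm e^{-\theta L}\,(\sigma^2/2)^{1/\theta}.$$
Then
$$\lambda^{-1}\le(\mathrm eb)^L\exp\big(O(L^{3/4}(\ln2r)^{1/4})\big)=\mathrm e^{O(L)}.\tag{4}$$
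Lemma 6, Markov's inequality and $-\ln(1-\theta)\le\theta+\theta^2$ give, for every nonzero $M\succeq0$,
$$\mathbb P\big[M[\psi]<\lambda\operatorname{Tr}M\big]\le\sigma^2/2.\tag{5}$$

Consider the pairs $(\beta,\tau)$ of integer powers of two with $\lambda\le\beta\le1$ and $\sigma/(8\sqrt{n'})\le\tau\le1/4$. Their number $N_0$ is $O(L^2)$. For each such $\tau$, apply Lemma 9 with
$$\varepsilon_\tau=\frac{\sigma^2}{64N_0\,n'\tau^2}.$$
Both terms in the exponent of (3) contain the factor $\tau^{-2}$, and $\ln(2mn/\tau)\le\ln m+O(L)$. For $m\ge\Gamma nn'$ and large $C$, the exponent is therefore at most
$$-\varepsilon_\tau m/24\le-\sigma^2m/(96N_0n').$$
After enlarging $C$, a union bound over $\tau$ leaves a failure probability of at most $\mathrm e^{-m/(\Gamma n')}$. Assume that no failure occurs.

Take a nonzero $\Delta\in\mathcal C$ with the splitting from Lemma 8. Put $h=|\operatorname{Tr}P\Delta(\psi)|/M[\psi]\in[0,1]$. By (2) and Jensen's inequality, $\mathbb Eh^2\ge\sigma^2/n'$. Also $\mathbb E_Ph^2\le1/n'$ for every $\psi$.

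By (5), the event $M[\psi]<\lambda\operatorname{Tr}M$ contributes at most $\sigma^2/(2n')$ to $\mathbb Eh^2$. The event $h<\sigma/(2\sqrt{n'})$ contributes at most $\sigma^2/(4n')$. Everything else is covered by the $N_0$ events
$$\beta/2<M[\psi]/\operatorname{Tr}M\le\beta,\qquad2\tau<h\le4\tau .$$
One of these contributes at least $\sigma^2/(4N_0n')$, and so has probability at least $\varepsilon_\tau$. On this event, $M[\psi]\le\beta\operatorname{Tr}M$ and $|\operatorname{Tr}P\Delta(\psi)|\ge\tau\beta\operatorname{Tr}M$. Lemma 9 thus applies to $\Delta/(\beta\operatorname{Tr}M)$ and gives
$$\|\mathcal A(\Delta)\|_{\rm rms}^2\ge\frac{\varepsilon_\tau}8\Big(\frac{\tau\beta\operatorname{Tr}M}2\Big)^2\ge\frac{\sigma^2\lambda^2(\operatorname{Tr}M)^2}{2048\,N_0\,n'}.$$
Equations (1) and (4) complete the proof. ∎

#### 3.2.1 The balanced splitting

*Proof of Lemma 8.*

**Step 1: Choice of the splitting.** Diagonalizing $J(\Delta)$ gives
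$$\Delta(\rho)=\sum_{a=1}^ps_aK_a\rho K_a^\dagger,$$
with linearly independent $K_a$ and signs $s_a$, at most $r$ of which are negative. Let $S=\operatorname{diag}(s_a)$, and let $F(\psi)$ be the matrix with columns $K_a|\psi\rangle$. Then
$$\Delta(|\psi\rangle\langle\psi'|)=F(\psi)SF(\psi')^\dagger .$$
For any $g$ in the group $\{g:gSg^\dagger=S\}$, the matrix $F(\psi)g$ represents the same map. It defines a splitting with weight $M_g[\psi]=\|F(\psi)g\|_2^2$.

The function $g\mapsto\mathbb E\ln M_g[\psi]$ is at most $\ln\operatorname{Tr}M_g$. By Lemma 6 and Jensen's inequality, it is at least $\ln\operatorname{Tr}M_g-L\ln4b$. It is continuous, because $M_{gh}[\psi]/M_g[\psi]$ lies between the extreme squared singular values of $h$. Since the $K_a$ are linearly independent, $\operatorname{Tr}M_g\to\infty$ as $\|g\|_2\to\infty$. The function therefore attains its minimum. Absorb a minimizer into $F$ and call its weight $M$.

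Define the density matrices
$$W(\psi)=\frac{F(\psi)^\dagger F(\psi)}{M[\psi]},\qquad G=\mathbb E\,W(\psi).$$
If $X$ is Hermitian and anticommutes with $S$, then $\mathrm e^{tX}$ belongs to the group for real $t$. Minimality gives
$$0=\frac{d}{dt}\Big|_{t=0}\mathbb E\ln\operatorname{Tr}\big[\mathrm e^{2tX}W(\psi)\big]=2\operatorname{Tr}XG .$$
Hence $G$ commutes with $S$. Let $G_-$ be its block on the negative eigenspace of $S$. We have
$$\mathbb E\,\frac{\operatorname{Tr}\Delta(\psi)}{M[\psi]}=\operatorname{Tr}SG=1-2\operatorname{Tr}G_- .$$
If $n'=n$, the left side vanishes and $\operatorname{Tr}G_-=1/2$. If $n'=1$ and $\operatorname{Tr}G_-<1/4$, the left side exceeds $1/2$ and the lemma holds. We may thus assume $\operatorname{Tr}G_-\ge1/4$. Since $G_-$ has size at most $r$,
$$\operatorname{Tr}[SGSG]=\operatorname{Tr}G^2\ge\frac1{16r}.\tag{6}$$

**Step 2: Resampling some qubits.** Let $u\in[0,1]$ be the expectation in the lemma. For $R\subseteq\{1,\dots,L\}$, obtain $\psi'$ from $\psi$ by redrawing the qubits in $R$, and put
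$$\varphi_R=\mathbb E\operatorname{Tr}[SW(\psi)SW(\psi')]=\mathbb E\,\frac{\|\Delta(|\psi\rangle\langle\psi'|)\|_2^2}{M[\psi]\,M[\psi']}.$$
We claim that, for a constant $D$,
$$0\le\varphi_R\le D^{|R|}u.\tag{7}$$

The map $X\mapsto\mathbb E_{\phi\sim\nu}\,X[\phi]\,|\phi\rangle\langle\phi|$ on $2\times2$ matrices is invertible, since $X[\phi]$ vanishes only on a null set when $X\ne0$. For all unit vectors $x,x'\in\mathbb C^2$ we can therefore write $|x\rangle\langle x'|=\mathbb E_\phi f(\phi)|\phi\rangle\langle\phi|$, with $|f|$ bounded by a constant $D_1$.

Condition on the qubits outside $R$, and write $\mathbb E_R$ for the conditional expectation. Let $M_R$ be the contraction of $M$ with those qubits. Using the above representation on each qubit of $R$ gives, for all values of $\psi,\psi'$ on $R$,
$$\|\Delta(|\psi\rangle\langle\psi'|)\|_2\le D_1^{|R|}\,\mathbb E_R\|\Delta(\psi)\|_2\le D_1^{|R|}\operatorname{Tr}M_R\cdot\mathbb E_R\frac{\|\Delta(\psi)\|_2}{M[\psi]} .$$
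By conditional independence and Lemma 6,
$$\mathbb E_R\,(M[\psi]M[\psi'])^{-1/2}\le(4b)^{|R|}/\operatorname{Tr}M_R .$$
The fraction defining $\varphi_R$ lies in $[0,1]$, so it is at most its square root. Multiplying the last two bounds and averaging proves (7) with $D=4bD_1$.

**Step 3: Analytic continuation.** Write the Efron–Stein decomposition $W=\sum_UW_U$. Here $W_U$ depends only on the qubits in $U$ and has mean zero in each of them. Put $c_U=\mathbb E\operatorname{Tr}[SW_USW_U]$. Orthogonality gives
$$\varphi_R=\sum_{U\cap R=\emptyset}c_U,\qquad\sum_U|c_U|\le\sum_U\mathbb E\|W_U\|_2^2=\mathbb E\|W\|_2^2\le1 .$$
By the binomial theorem,
$$\Phi(z):=\sum_Uc_Uz^{|U|}=\sum_R(1-z)^{|R|}z^{L-|R|}\varphi_R .$$
The first expression shows that $|\Phi|\le1$ on the unit circle. It also gives $\Phi(0)\ge1/(16r)$, by (6) and $W_\emptyset=G$. The second expression and (7) give
$$|\Phi(\mathrm e^{\mathrm it})|\le u(1+D|t|)^L\le u\,\mathrm e^{DL|t|}.$$

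In particular $u>0$. Put $x=\ln(1/u)$. On the arc $|t|\le\min\{\pi,x/(2DL)\}$ we have $\ln|\Phi|\le-x/2$. By Jensen's formula, $\ln\Phi(0)$ is at most the mean of $\ln|\Phi|$ over the circle. Thus
$$\ln16r\ge\min\Big\{\frac x2,\ \frac{x^2}{4\pi DL}\Big\}.$$
Since $\ln2r\le3L$, this implies $x=O(\sqrt{L\ln2r})$. ∎

#### 3.2.2 Uniform sampling

*Proof of Lemma 9.* Fix any $2m$ settings. For a map $\Delta$, write $g(i)=\operatorname{Tr}[P_i\Delta(\psi_i)]$. We first construct a family $\mathcal F$ of index sets, with
$$\ln|\mathcal F|=O\big(n\tau^{-2}\ln^3(2mn/\tau)\big),\tag{8}$$
such that for every map and every splitting some $I\in\mathcal F$ satisfies
$$\{i:M[\psi_i]\le1,\ |g(i)|\ge\tau\}\subseteq I\subseteq\{i:|g(i)|\ge\tau/2\}.\tag{9}$$

**Step 1: The weight.** Apply Fact B to the vectors $M^{1/2}|\psi_i\rangle$. It gives a matrix $Y$ with $n$ columns and $O(\ln2m)$ rows such that each $\|Y\psi_i\|^2$ is within a factor of 2 of $M[\psi_i]$. The set $I_0=\{i:\|Y\psi_i\|^2\le2\}$ contains all $i$ with $M[\psi_i]\le1$, and $M[\psi_i]\le4$ holds on it. By Fact C, only $\exp(O(n\ln^22m))$ sets $I_0$ can occur.

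**Step 2: The expectation values.** Fix $I_0$. Consider the functions $g$ on $I_0$ that come from splittings with $M[\psi_i]\le4$ on $I_0$. By (1), they take values in $[-4,4]$. Suppose that they $\gamma$-shatter a set $I_1$ of size $d$. Put
$$\Omega=\sum_{i\in I_1}|\psi_i\rangle\langle\psi_i|,\qquad v_i=\Omega^{-1/2}\psi_i,$$
with the inverse taken on the range of $\Omega$. Then $\sum_i|v_i\rangle\langle v_i|\preceq\mathbb 1$. Hence $\|v_i\|^2\le2n/d$ on a subset $I_2\subseteq I_1$ of size at least $d/2$.

Let $Z$ be the Choi matrix of $\rho\mapsto\Delta(\Omega^{1/2}\rho\,\Omega^{1/2})$. Then $\|Z\|_1\le\operatorname{Tr}M\Omega\le4d$. Moreover $g(i)=\operatorname{Tr}ZB_i$, where $B_i=P_i\otimes(|v_i\rangle\langle v_i|)^T$. Since $\|\sum_{i\in I_2}B_i^2\|_\infty\le2n/d$, shattering and Fact A give
$$\frac{\gamma d}2\le\mathbb E\sup_g\sum_{i\in I_2}\epsilon_ig(i)\le4d\sqrt{2\ln(2n^2)}\sqrt{\frac{2n}d}.$$
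Thus $d\le256\,n\ln(2n^2)/\gamma^2$.

Fact D now provides a cover of radius $\tau/4$. For each $I_0$ and each function $g'$ in its cover, include $\{i\in I_0:|g'(i)|\ge3\tau/4\}$ in $\mathcal F$. This proves (8) and (9).

**Step 3: Symmetrization.** We may assume $\varepsilon m\ge8$, since otherwise (3) exceeds one. Suppose that the conclusion fails for some map and splitting, and draw $m$ further settings. By Chebyshev's inequality, with probability at least $1/2$, at least $\varepsilon m/2$ of them satisfy $M[\psi_i]\le1$ and $|g(i)|\ge\tau$. By (9), some $I\in\mathcal F$ then contains at least $\varepsilon m/2$ new settings and fewer than $\varepsilon m/8$ old ones. The difference of the two counts is at least $3|I|/5$.

Condition on the $2m$ settings, and swap the $i$th old and new settings independently with probability $1/2$. This preserves their joint distribution. For fixed $I$, the difference of the counts becomes a sum of at most $|I|$ independent signs. If $|I|\ge\varepsilon m/2$, Hoeffding's inequality bounds the probability that it reaches $3|I|/5$ by $\mathrm e^{-9|I|/50}\le\mathrm e^{-\varepsilon m/12}$. A union bound over $\mathcal F$ proves (3). ∎

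### 3.3 Proofs of the reconstruction theorems

*Proof of Theorems 2 and 3.* Assume the conclusion of Theorem 7 with $n'=n$. Let $T_1$ be any channel of Kraus rank at most $r$. Then $\hat T-T_1$ annihilates the trace, and its Choi matrix has at most $r$ negative eigenvalues. It therefore lies in $\mathcal C$. Since $\hat T$ minimizes the residual,
$$\|J(\hat T-T_1)\|_1\le\tfrac\kappa2\|\mathcal A(\hat T-T_1)\|_{\rm rms}\le\kappa\|y-\mathcal A(T_1)\|_{\rm rms}.$$
Taking $T_1=T_0$ proves Theorem 2 and the first bound of Theorem 3.

If $\|T_0-T_1\|_\diamond\le\eta$, every entry of $\mathcal A(T_0-T_1)$ has modulus at most $\eta$. Hence $\|y-\mathcal A(T_1)\|_{\rm rms}\le\|e\|_{\rm rms}+\eta$. The triangle inequality gives the second bound. ∎

*Proof of Corollary 4.* Use the same argument with $n'=1$ and $\Delta(\rho)=\operatorname{Tr}[(\hat X-X_0)\rho]$. The Choi matrix of this map is $(\hat X-X_0)^T$. ∎

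### 3.4 Finite alphabets

#### 3.4.1 The lower bound

*Proof of Theorem 5(a).* Let the settings be $(\psi_i,A_i)_{i\le m}$. On each qubit, independently choose the state orthogonal to a uniformly random letter. Call the product $\phi$. Each input has nonzero overlap with $\phi$ with probability $(1-1/q)^L$. By the bound on $m$, we can fix $\phi$ so that fewer than $2(n^2-n)$ settings have nonzero overlap.

Put $K=\frac12|0\rangle\langle\phi|$, where $|0\rangle$ is any unit vector. The matrices $X$ with $\langle0|X=0$ form a real vector space of dimension $2(n^2-n)$. Impose the real linear equations
$$\operatorname{Re}\langle\psi_i|K^\dagger A_iX|\psi_i\rangle=0 .$$
They hold automatically when $\psi_i\perp\phi$. So there is a solution with $\|X\|_\infty=1/2$.

Since $K^\dagger X=0$, we have $(K\pm X)^\dagger(K\pm X)=K^\dagger K+X^\dagger X\preceq\mathbb 1$. Define channels $T_\pm$ by the two Kraus operators
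$$K\pm X\qquad\text{and}\qquad(\mathbb 1-K^\dagger K-X^\dagger X)^{1/2}.$$
Their difference is $\rho\mapsto2(K\rho X^\dagger+X\rho K^\dagger)$, so they give the same data.

Let $\chi$ be a unit vector with $\|X\chi\|=1/2$. With an ancilla qubit, take the input $w=(\phi\otimes|0\rangle+\chi\otimes|1\rangle)/\sqrt2$. The vectors $(K\otimes\mathbb 1)w$ and $(X\otimes\mathbb 1)w$ are orthogonal, and each has norm at least $1/\sqrt8$. The difference of the outputs has trace norm equal to four times the product of these norms, which is at least $1/2$. ∎

#### 3.4.2 Small intersecting sets

Call $H\subseteq Q^\ell$ *intersecting* if, for all nonzero vectors $\phi,\chi$ on $\ell$ qubits, some $\psi\in H$ has nonzero overlap with both.

**Lemma 10.** *For every $\ell\ge1$ there is an intersecting set of size at most $c\,\ell\big(\frac{2q}{q-1}\big)^\ell$, where $c$ depends only on $q$.*

*Proof.* The *common support* of $\phi,\chi$ is the set of $\psi\in Q^\ell$ that overlap with both. Let $w$ be its size. We show that pairs with small $w$ have short descriptions.

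For a letter $a$, put $\phi_a=(\langle a|\otimes\mathbb 1)\phi$, and define $\chi_a$ likewise. Let $w_a$ be the size of their common support, so that $w=\sum_aw_a$. Call $a$ *live* if $\phi_a$ and $\chi_a$ are both nonzero. Any two letters form a basis, so at most one $\phi_a$ and at most one $\chi_a$ vanish. There are two cases.

- At least $q-1$ letters are live. Keep the two live letters $a,a'$ with the smallest values of $w_a$. Then $w_a+w_{a'}\le2w/(q-1)$. Given $a$ and $a'$, the vector $\phi$ is a linear function of $(\phi_a,\phi_{a'})$, and similarly for $\chi$.
- Exactly $q-2$ letters are live. Then $\phi_{a'}=0$ and $\chi_{a''}=0$ for two letters $a'\ne a''$. Keep the live letter $a$ with the smallest $w_a$. Then $w_a\le w/(q-2)\le2w/(q-1)$. Given $a,a',a''$, the vector $\phi$ is a linear function of $\phi_a$, and $\chi$ is a linear function of $\chi_a$.

Repeat the procedure on each pair $(\phi_a,\chi_a)$ that is kept. This produces a tree of depth $\ell$, with one of at most $2q^3$ labels at each internal node. By induction, its number $s\ge1$ of leaves satisfies
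$$w\ge s\Big(\frac{q-1}2\Big)^\ell.\tag{10}$$

There are at most $(2q^3)^{s\ell}$ labelled trees with $s$ leaves, because the depth-first list of labels determines the tree. Each tree confines $\phi$ and $\chi$ to subspaces of dimension at most $s$. On such a subspace, the set of overlaps that vanish at a given vector is determined by a maximal linearly independent subset of them. It therefore has at most $(q^\ell+1)^s$ possible values. In total, trees with $s$ leaves account for at most $\mathrm e^{c_1s\ell}$ common supports, where $c_1=c_1(q)$.

Include each element of $Q^\ell$ in $H$ independently with probability
$$p=\min\Big\{1,\ (c_1+3)\,\ell\Big(\frac2{q-1}\Big)^\ell\Big\}.$$
By (10), the probability that $H$ misses some common support is at most $\sum_{s\ge1}\mathrm e^{-3s\ell}<1/4$. Also $|H|\le2pq^\ell$ with probability at least $1/2$. Some choice of $H$ has both properties. ∎

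#### 3.4.3 From rank one to higher rank

Group the qubits into blocks of length $\ell$, and fix an intersecting set $H\subseteq Q^\ell$. In this subsection, constants may depend on $Q$, $\ell$ and $H$.

**Lemma 11.** *There is an integer $t=O(\ln2r)$ such that every Hermitian operator $A$ on $B$ blocks with at most $r$ negative eigenvalues satisfies*
$$\|A\|_1\le\mathrm e^{O(B)}\max\big\{|A[\psi]|:\ \psi\in Q^{\ell B}\text{ has at most }t\text{ blocks outside }H\big\}.$$

*Proof.* The operator $\Omega=\sum_{\psi\in H}|\psi\rangle\langle\psi|$ is invertible, since $H$ is intersecting. Multiply all block vectors by $\Omega^{-1/2}$, and conjugate $A$ by $\Omega^{1/2}$ on each block. This preserves the values $A[\psi]$, the number of negative eigenvalues and the intersecting property. It changes norms by factors $\mathrm e^{O(B)}$. We may thus assume $\Omega=\mathbb 1$, with unnormalized block vectors.

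Let $\mathcal V$ be the complex span of the operators $|\psi\rangle\langle\psi|$ with $\psi\in H$, and let $\mathcal K$ be its orthogonal complement. Both spaces are closed under adjoints. The elements of $\mathcal K$ are traceless, and none has rank one.

**Step 1: Tensor powers of $\mathcal K$.** There is $\zeta_0\in(0,1)$ such that
$$\|X\|_\infty\le\zeta_0^k\|X\|_2\qquad\text{for }X\in\mathcal K^{\otimes k}\otimes\mathcal M,\tag{11}$$
where $\mathcal M$ is any full matrix algebra. Bounds of this kind are known [25, 26], and we include a short proof by induction on $k$.

Choose finitely many block vectors $f_i$ such that the operators $|f_i\rangle\langle f_i|$ sum to $\mathbb 1$ and span all block operators. Let $\|X\|_2=1$, and let $x,y$ be unit vectors. Contract the first block to obtain $x_i=\langle f_i|x\rangle$, $y_j=\langle f_j|y\rangle$ and $X_{ij}=\langle f_i|X|f_j\rangle$. The induction hypothesis gives
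$$|\langle x|X|y\rangle|=\Big|\sum_{i,j}\langle x_i|X_{ij}|y_j\rangle\Big|\le\zeta_0^{k-1}\sum_{i,j}\|x_i\|\,\|y_j\|\,\|X_{ij}\|_2 .$$

The numbers $\|x_i\|^2\|y_j\|^2$ and $\|X_{ij}\|_2^2$ are two outcome distributions of the informationally complete measurement with vectors $f_i\otimes\bar f_j$. The first comes from a product of two density matrices. The second comes from a state supported on the vectorization of $\mathcal K$, which contains no nonzero product vector. The states therefore differ, and so do the distributions. By Cauchy–Schwarz the last sum is below 1. Both sets of states are compact, so the sum is bounded by a constant $\zeta_0<1$. This proves (11).

**Step 2: Operators on $t$ blocks.** The operators on $t$ blocks decompose into $2^t$ orthogonal sectors, with a factor $\mathcal V$ or $\mathcal K$ on each block. Fix a small constant $\gamma\in(0,1/2)$. Let $A'$ be Hermitian with at most $r$ negative eigenvalues. Write $A'=X+Y$, where $X$ collects the sectors with fewer than $\gamma t$ factors $\mathcal V$. Then $X$ is Hermitian and traceless.

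There are at most $\mathrm e^{h(\gamma)t}$ such sectors, where $h$ is the binary entropy in nats. By (11) and Cauchy–Schwarz, $\|X\|_\infty\le\zeta^t\|X\|_2$ with $\zeta=\zeta_0^{1-\gamma}\mathrm e^{h(\gamma)/2}$. We choose $\gamma$ so that $\zeta<1$. Since $\|X\|_2^2\le\|X\|_\infty\|X\|_1$, we get $\|X\|_\infty\le\zeta^{2t}\|X\|_1$.

Comparing the negative parts of $X$ and $A'$ now gives
$$\tfrac12\|X\|_1=\operatorname{Tr}X_-\le r\|A'\|_\infty+\|Y\|_1\le r\zeta^{2t}\|X\|_1+(r+1)\|Y\|_1 .$$
Let $t$ be the least integer with $r\zeta^{2t}\le1/4$. Then $\|A'\|_1\le(4r+5)\|Y\|_1\le\mathrm e^{O(t)}\|Y\|_1$.

Each sector of $Y$ has an orthonormal basis of tensor products. Expand the factors in $\mathcal V$ in the projectors of $H$, and the factors in $\mathcal K$ in those of $Q^\ell$. The absolute values of the coefficients sum to $\mathrm e^{O(t)}$. Hence
$$\|A'\|_1\le\mathrm e^{O(t)}\max\big\{|A'[\psi]|:\ \psi\in Q^{\ell t}\text{ has at least }\gamma t\text{ blocks in }H\big\}.\tag{12}$$

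**Step 3: Iteration.** Let $a_j$ be the maximum of $|A[\psi]|$ over all $\psi\in Q^{\ell B}$ with at most $j$ blocks outside $H$. Since $Q$ is informationally complete, $\|A\|_1\le\mathrm e^{O(B)}a_B$.

Let $t\le j\le B$, and take a maximizer for $a_j$. Select $t$ blocks so that at most $j-t$ of the other blocks lie outside $H$. Contracting $A$ with those other blocks gives an operator $A'$ with at most $r$ negative eigenvalues. By (12),
$$a_j\le\mathrm e^{O(t)}a_{j-\lceil\gamma t\rceil}.$$
Starting from $j=B$, at most $B/(\gamma t)$ such steps bring the index below $t$. Thus $a_B\le\mathrm e^{O(B)}a_t$. ∎

#### 3.4.4 The upper bound

*Proof of Theorem 5(b).* Choose $\ell$ so that $(2c\ell)^{1/\ell}\le2^{\delta/2}$, and take $H$ from Lemma 10. Divide the qubits into $B=\lfloor L/\ell\rfloor$ blocks and a remainder. Let $\Psi\subseteq Q^L$ consist of the states with at most $t$ blocks outside $H$ and arbitrary letters on the remainder. Then
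$$|\Psi|\le q^{\ell(t+1)}(2|H|)^B\le(2r)^{O(1)}\,n^{\delta/2}\Big(\frac{2q}{q-1}\Big)^L .$$
Use the settings $\Psi\times\mathcal P$, with $\mathcal P$ from Fact E. Their number is at most $Cr^Cn^{\alpha+\delta}$.

Let $\Delta=\hat T-T_0$. Every entry of $\mathcal A(\Delta)$ has modulus at most $2\|e\|_{\ell_2}$. Each $\Delta(\psi)$ is traceless and has at most $r$ negative eigenvalues, so $\|\Delta(\psi)\|_1\le2\sqrt r\,\|\Delta(\psi)\|_2$. Fact E gives
$$\|\Delta(\psi)\|_2\le4\sqrt n\,\|e\|_{\ell_2}\qquad\text{for }\psi\in\Psi .$$

For a unit vector $v$, put $A=\Delta^\dagger(|v\rangle\langle v|)$. This operator has at most $r$ negative eigenvalues, because $T_0^\dagger(|v\rangle\langle v|)$ has rank at most $r$. It also satisfies $|A[\psi]|\le\|\Delta(\psi)\|_2$. Apply Lemma 11 to each contraction of $A$ with letters on the remainder. Since the remainder has fewer than $\ell$ qubits, this gives $\|A\|_1\le n^{O(1)}\|e\|_{\ell_2}$.

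By polarization, a bound of the same form holds for every $\Delta^\dagger(|i\rangle\langle j|)$. Summing over $i$ and $j$ bounds $\|J(\Delta)\|_1$. ∎

## 4 Conclusion and outlook

### 4.1 Conclusion

For Kraus rank $n^{o(1)}$, uniform and stable process tomography reaches the optimal exponent 2 in the number of settings without entangling gates. Random product inputs of bounded density, Pauli observables and the CPT-fit suffice. For ranks $2\le r\le n^{o(1)}$, restricting each input qubit to an alphabet of $q$ states raises the optimal nonadaptive exponent by exactly $\log_2\frac q{q-1}$.

### 4.2 Outlook

**Dependence on the rank.** We do not know whether $\Gamma$ can be replaced by $r\operatorname{polylog}(n)$.

**Independent Pauli eigenstates.** Theorem 5(a) applies to independently drawn settings, but the matching upper bound for them is open. So is recovery of each fixed low-rank channel from $n^{2+o(1)}$ such settings, since the channels in the lower bound depend on the list.

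**Noise amplification.** For uniform inputs and $2\le r\le n^{o(1)}$, the best exponent of $\kappa$ lies between $1.79$ and $1.95$. Its value would give the exact loss of stability in this local protocol.
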